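\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lema}{Lemma}
\newtheorem{df}{Definition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\def\MM{{\cal M}}

\begin{document}

\title{\bf Stable matchings of teachers to schools\\ with two-tier preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Teachers Assignment Problem every teacher has two subjects and every school has a capacity in each subject. When schools rank their applicants strictly, deciding whether a stable matching exists is known to be NP-complete already for three subjects. We ask how finely schools can rank their applicants before the guarantee of a (weakly) stable matching is lost. We show that if each school recruits in at most three subjects and divides its applicants into two tiers, then a stable matching always exists and can be found in polynomial time. The tiers may differ from school to school, and teachers with the same two subjects may be ranked strictly within a tier. We then classify all sets of permitted subject pairs, viewed as graphs: two tiers guarantee a stable matching if the graph has no trail of four edges, and for every other graph the existence problem is NP-complete. For three subjects we also determine exactly which preference orders of a school preserve the guarantee for all capacities. Finally, when schools score applicants and ignore small differences between teachers with different subject pairs, we find for every graph the least margin that guarantees a stable matching.
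\end{abstract}

\section{Introduction}

A centralized matching scheme is usually expected to produce a \emph{stable} outcome, so that no applicant and institution would both gain by making a private arrangement. If each institution has a single capacity, the deferred acceptance algorithm of Gale and Shapley \cite{GS62} finds such an outcome. It does not matter how finely the institutions rank their applicants: ties can be broken arbitrarily, and the result is \emph{weakly} stable for the original preferences \cite{Irv94}.

The same holds for nested quotas and, more generally, for matroid constraints \cite{Fle01,Hua10}, under which the choices of an institution are substitutable \cite{HM05}. When quotas overlap, a stable matching may fail to exist. Known remedies relax the capacities or the notion of stability. Nguyen and Vohra \cite{NV18} showed that small changes of capacity restore stability in markets with couples, although Cs\'aji \cite{Csa26} recently proved that finding such a solution is PPAD-hard. Delacr\'etaz et al.\ \cite{DKT23} studied weaker ways of respecting priorities under multidimensional capacities. Kawase and Iwasaki \cite{KI20} obtained approximately stable matchings by letting each institution run an online packing algorithm inside deferred acceptance.

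Overlapping quotas arise naturally in the Teachers Assignment Problem ({\sc tap}) of Cechl\'arov\'a, Fleiner, Manlove and McBride \cite{CFMM}. A teacher is qualified in a pair of subjects, called her \emph{type}, and uses one unit of her school's capacity in each of them. These authors proved that deciding whether a stable matching exists is NP-complete with only three subjects, and that a master list on either side guarantees one. Their schools rank applicants strictly. In an earlier model of the same market \cite{CFMMP} the schools did not rank applicants at all.

In this paper we study the ground between these two extremes. \emph{How finely may schools rank teachers if a stable matching is to be guaranteed?} The question has a practical side. A school can readily compare two teachers of Mathematics and Physics. Between teachers of different types it may only be willing to say who is on its shortlist and who is not. We call such preferences \emph{two-tier}. Breaking the ties in advance does not help, since it leads back to the strict problem. Nevertheless, with three subjects a stable matching always exists. We know of no earlier guarantee for {\sc tap} with exact capacities in which all three types may compete at each school and neither side has any agreement in its rankings.

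Our results are arranged as follows. Section~\ref{s_def} gives definitions and examples. We regard types as the edges of a graph on the subjects. In Section~\ref{s_alg} we find a stable matching in polynomial time whenever each school is two-tier and the types of its applicants contain no trail of four edges. This covers any number of subjects in total, provided that each school recruits in at most three. As in \cite{KI20}, each school runs an online rule within deferred acceptance. The new ingredient is the rule itself, which never needs to recall a rejected teacher even though the school may have no substitutable choice function. In Section~\ref{s_hard} we prove NP-completeness with two tiers for \emph{every} graph that has a trail of four edges, and in particular for four subjects. Section~\ref{s_beyond} shows that, with three subjects, any preference order that involves all three types and is not two-tier destroys the guarantee for suitable capacities. It also completes the classification by graph and number of ties. Section~\ref{s_margin} draws consequences for schools with strict lists or scores, and Section~\ref{s_conc} lists some open questions.

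\section{Preliminary definitions and observations}\label{s_def}

An instance of {\sc tap} consists of applicants, schools and $k$ subjects. Each applicant has a \emph{type} $\{p,q\}$, written $pq$, where $p$ and $q$ are distinct subjects. She also has a strict preference list of acceptable schools. The \emph{applicants of} a school $s$ are those who find it acceptable. School $s$ has a nonnegative integer capacity $c_p(s)$ in each subject $p$, and a strict partial order $\succ_s$ on its applicants. We say that $s$ \emph{prefers} $a$ to $b$ if $a\succ_s b$. An important special case is a list of \emph{ties}, in which $a\succ_s b$ exactly when $a$ lies in an earlier tie than $b$. Ties are written in parentheses and may have just one member. The model of \cite{CFMM} is the case of linear orders.

For a set $X$ of applicants, $X_p$ denotes the members whose type contains $p$. The set $X$ is \emph{feasible} for $s$ if $|X_p|\le c_p(s)$ for all $p$, and $p$ is \emph{full} in $X$ if equality holds. A \emph{matching} $\MM$ assigns each applicant to at most one acceptable school, so that the set $\MM(s)$ assigned to each school $s$ is feasible. We use the stability definition of \cite{CFMM}. In the presence of indifference it is a form of weak stability.

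\begin{df}\label{d_block}
Let $a$ be an applicant of $s$ who is unassigned in $\MM$ or prefers $s$ to her school. The pair $(a,s)$ \emph{blocks} $\MM$ if one of the following holds:
\begin{itemize}\itemsep0pt
\item[$(i)$] neither subject of $a$ is full in $\MM(s)$;
\item[$(ii)$] one subject of $a$ is not full, and $s$ prefers $a$ to a member of $\MM(s)$ who has the other;
\item[$(iii)$] $s$ prefers $a$ to a member of $\MM(s)$ of the same type;
\item[$(iv)$] $s$ prefers $a$ to two distinct members of $\MM(s)$, one for each subject of $a$.
\end{itemize}
A matching with no blocking pair is \emph{stable}.
\end{df}

It is convenient to test stability one school at a time. Let $D$ be a set of applicants of $s$. A feasible set $X\subseteq D$ is an \emph{admissible choice} from $D$ if every $a\in D\setminus X$ has a subject $p$ that is full in $X$ and such that $s$ prefers $a$ to no member of $X_p$. Given a matching $\MM$, an applicant of $s$ \emph{arrives} at $s$ if she is not assigned to a school that she prefers to $s$. She is then \emph{admitted} if she is in $\MM(s)$, and \emph{rejected} otherwise. Thus an applicant arrives at her first choice, and she arrives at a later school exactly when the preceding one rejects her.

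\begin{lema}\label{l_local}
A matching $\MM$ is stable if and only if, for each school $s$, the set $\MM(s)$ is an admissible choice from the applicants who arrive at $s$.
\end{lema}
\begin{proof}
Let $s$ reject $a$. She violates admissibility exactly when each of her subjects either is not full or is taught by a member of $\MM(s)$ to whom $s$ prefers her. If the first alternative holds for both subjects, this is $(i)$. If it holds for just one, this is $(ii)$. Otherwise it is $(iii)$ or $(iv)$, according to whether the two members coincide. Conversely, each of $(i)$--$(iv)$ supplies one of the alternatives for both subjects.
\end{proof}

\begin{df}\label{d_tier}
A school $s$, or its order $\succ_s$, is \emph{two-tier} if its applicants can be divided into \emph{upper} and \emph{lower} ones so that, whenever $a\succ_s b$, either $a$ is upper and $b$ is lower, or $a$ and $b$ have the same tier and the same type.
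\end{df}

There is an equivalent description. Call a chain $a\succ_s b\succ_s d$ a \emph{sandwich} if neither $a$ nor $d$ has the type of $b$. Then \emph{a school is two-tier if and only if it has no sandwich}. Indeed, the middle applicant of a sandwich would have to be both lower and upper. Conversely, suppose that there is no sandwich, and call an applicant upper if she is preferred to somebody of another type. Let $a\succ_s b$. If their types differ, then $a$ is upper and $b$ is lower. If their types agree and $b$ is upper, then so is $a$, by transitivity.

A list of at most two ties is two-tier. For such a list, $X$ is an admissible choice from $D$ exactly when it is obtained by taking a maximal feasible set of upper members of $D$ and extending it to a maximal feasible subset of $D$.

The \emph{subject graph} $G_s$ of a school $s$ has the subjects as its vertices. Its edges are those types $pq$ of applicants of $s$ for which $c_p(s)$ and $c_q(s)$ are positive. An instance is \emph{over} a simple graph $H$ if all its types are edges of $H$. One may think of $H$ as the set of combinations in which teachers are trained. A \emph{trail of length} $\ell$ is a walk along $\ell$ distinct edges, in which vertices may repeat. A vertex of degree one is \emph{pendant}. The graphs with no trail of length 3 are the disjoint unions of stars.

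\begin{lema}\label{l_graph}
A graph has no trail of length 4 if and only if each of its components is a triangle or has at most two non-pendant vertices.
\end{lema}
\begin{proof}
A triangle has only three edges, and the three inner vertices of a trail of length 4 are distinct and non-pendant. So the condition is sufficient. Now let a component with no such trail have at least three non-pendant vertices. These induce a connected subgraph, which contains a path $q,p,r$. Take an edge $e\ne pq$ at $q$ and an edge $e'\ne pr$ at $r$. Every such choice has $e=e'$, since otherwise $e,qp,pr,e'$ is a trail. Hence $q$ and $r$ are adjacent and have degree two. A further edge at $p$ would extend the triangle to a trail of length 4, so the component is a triangle.
\end{proof}

The next two examples show what a positive result has to overcome. The letters $B,F,I,M$ stand for Biology, Physics, Informatics and Mathematics.

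\begin{ex}\label{e_four}
With four subjects, two tiers do not guarantee a stable matching. Suppose that the instance in Figure~\ref{f_ex} has one. Following rejections through $s_1$ and $s_2$, we see that $a_4$ arrives at $s_0$ exactly when $s_0$ rejects $a_2$. Similarly, $a_1$ arrives at $s_0$ exactly when $s_0$ rejects $a_3$. The school $s_0$ admits $\{a_1,a_3\}$, $\{a_4,a_2\}$, $\{a_2\}$ or $\{a_3\}$, so it rejects exactly one of $a_2$ and $a_3$. If it rejects $a_2$, then $a_4$ is the only upper applicant to arrive. Then $s_0$ must admit $\{a_4,a_2\}$, a contradiction. The other case is symmetric.
\end{ex}

\begin{figure}[ht]
\[
\begin{array}{cll@{\qquad\qquad}cl}
\mbox{applicant}&\mbox{type}&\mbox{preferences}&\mbox{school}&\mbox{preferences}\\ \hline
a_1&FM&s_4,s_0&s_0&(a_1\ a_4),(a_2\ a_3)\\
a_2&IM&s_0,s_1&s_1&a_2,a_5\\
a_3&BI&s_0,s_3&s_2&a_5,a_4\\
a_4&BF&s_2,s_0&s_3&a_3,a_6\\
a_5&BI&s_1,s_2&s_4&a_6,a_1\\
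a_6&IM&s_3,s_4&&\\ \hline
\end{array}
\]
\caption{A two-tier instance with no stable matching. All capacities are 1.}\label{f_ex}
\end{figure}

\begin{ex}\label{e_subst}
With three subjects, a two-tier school may have no substitutable way of choosing. Let it have capacity 2 in each of $F,I,M$ and the list $(f_1\ f_2\ m_1\ m_2),g$. Here $f_1,f_2$ have type $FI$, $m_1,m_2$ have type $FM$, and $g$ has type $IM$. Suppose that $C(D)$ is an admissible choice from each set $D$, and that $C$ is substitutable, that is, $C(D)\cap D'\subseteq C(D')$ whenever $D'\subseteq D$. By symmetry we may assume that $f_1$ is chosen when all five apply. Then $C(\{f_1,m_1,m_2,g\})$ contains $f_1$, so it consists of $f_1$, one of $m_1,m_2$, and $g$. Hence $g\in C(\{m_1,m_2,g\})$. But the only admissible choice from this set is $\{m_1,m_2\}$.
\end{ex}

\section{An algorithm for two-tier schools}\label{s_alg}

\begin{thm}\label{t_alg}
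Suppose that every school $s$ in an instance of {\sc tap} satisfies at least one of the following conditions:
\begin{itemize}\itemsep0pt
\item[$(a)$] $s$ is two-tier and $G_s$ has no trail of length 4;
\item[$(b)$] $G_s$ has no trail of length 3.
\end{itemize}
Then a stable matching exists and can be found in polynomial time. In particular, this holds if every school is two-tier and has positive capacity in at most three subjects.
\end{thm}

Condition $(b)$ is the known case of nested quotas \cite{Fle01,Hua10}. We include it because the two kinds of school may be mixed freely.

An acceptable pair $(a,s)$ in which $s$ has capacity zero in a subject of $a$ can neither be used nor block, so we delete all such pairs. Now fix a school $s$ satisfying $(a)$, and write $c_p$ for $c_p(s)$. Arrange its applicants of each type in a linear order that extends $\succ_s$ and puts the upper applicants first. The words \emph{before}, \emph{after} and \emph{last} refer to these orders, and \emph{pendant} refers to $G_s$.

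The school receives applications one at a time and holds a set $T$, which is initially empty. The \emph{slack} of a subject $p$ is $\sigma_p=c_p-|T_p|$. Each application is handled by the procedure in Figure~\ref{f_alg}. Rejecting a member of $T$ removes her from $T$ for good.

\begin{figure}[ht]
\noindent\rule{\textwidth}{0.5pt}
\vspace{-4ex}
\begin{tabbing}
~~~~ \= ~~~~ \= \kill
{\bf procedure} Apply$(a)$\\
1 \> {\bf if} $a$ comes after a rejected applicant of her type {\bf then} reject $a$ and {\bf return};\\
2 \> $T:=T\cup\{a\}$;\\
3 \> {\bf if} the upper members of $T$ do not form a feasible set {\bf then}\\
\> \> reject the last member of $T$ with the type of $a$ and {\bf return};\\
4 \> {\bf while} some subject has negative slack\\
5 \> \> $p:=$ a subject with negative slack, pendant if possible;\\
6 \> \> $Q:=\{q: T \mbox{ contains a lower applicant of type } pq\}$;\\
7 \> \> {\bf if} $Q$ contains a non-pendant subject {\bf then} delete its pendant subjects;\\
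8 \> \> $q:=$ a subject of least slack in $Q$;\\
9 \> \> reject the last member of $T$ of type $pq$;
\end{tabbing}
\vspace{-3ex}
\noindent\rule{\textwidth}{0.5pt}
\caption{The rule of a two-tier school}\label{f_alg}
\end{figure}

For a triangle, the rule says: \emph{when a subject overflows, reject a lower applicant whose other subject is scarcest}. A teacher who is kept may later be displaced through her other subject, which frees a place in the subject that overflowed. The point of the next proof is that, by then, the scarcer subject must have run out as well.

\begin{lema}\label{l_rule}
After each call of Apply, the set $T$ is an admissible choice from the applicants who have applied so far.
\end{lema}
\begin{proof}
We first check that a call which starts with a feasible set ends with one. If line 3 applies, then $a$ is upper and one of her subjects was already filled by upper applicants. So $T$ has no lower member of her type. The rejected applicant is therefore upper, and the rejection restores the previous number of members of each type and tier. If line 4 is reached, then the upper members of $T$ form a feasible set. Hence $Q$ is nonempty and line 9 rejects a lower applicant. The loop thus ends with a feasible set.

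Now consider any sequence of calls, and let $X$ be the set held at its end. We record three facts.
\begin{itemize}\itemsep0pt
\item[(A)] Every member of $X$ comes before every rejected applicant of her type. This is ensured by line 1 and by the choice of the last member in lines 3 and 9.
\item[(B)] The number of upper members of $T$ of a given type never decreases, except when line 3 undoes the increase just made in line 2.
\item[(C)] Every rejected upper applicant has a subject that is filled in $X$ by upper applicants alone. For line 3 this follows from the previous paragraph and (B). An upper applicant rejected in line 1 comes after an upper applicant of her type who was rejected earlier, so induction applies.
\end{itemize}

Call a type \emph{saturated} if one of its subjects is full in $X$. We claim that the type of every rejected applicant is saturated. For line 3 this follows from (C), and line 1 only rejects types that have been rejected before. So suppose that the claim fails for a rejection in line 9, and take the \emph{latest} such rejection. Let $p$, $q$, $T$ and the slacks have their values just before it. Write $t_e$ and $x_e$ for the numbers of applicants of type $e$ in $T$ and in $X$.

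Applicants leave the held set only in lines 3 and 9, and all later rejections in these lines concern saturated types. Since $pq$ is not saturated,
\begin{equation}\label{e_pq}
x_{pq}\ge t_{pq}-1 .
\end{equation}
Also $|X_p|\le c_p-1$, whereas $|T_p|\ge c_p+1$. By (\ref{e_pq}), type $pq$ accounts for at most one unit of this difference. So there is a subject $r\ne q$ with
\begin{equation}\label{e_pr}
x_{pr}\le t_{pr}-1 .
\end{equation}
A member of $T$ of type $pr$ is rejected later, so $pr$ is saturated. As $p$ is not full in $X$, the subject $r$ is full in $X$. Moreover, by (B) and (\ref{e_pr}), $T$ contains a lower applicant of type $pr$. Thus $r$ was placed in $Q$ in line 6.

The subject $p$ has the two neighbours $q$ and $r$, so it is not pendant. By line 5, no pendant subject had negative slack. If $r$ were pendant, we would get $t_{pr}\le c_r=x_{pr}$, contrary to (\ref{e_pr}). So $r$ is not pendant. By lines 7 and 8, $q$ is not pendant either, and $\sigma_q\le\sigma_r$. Lemma~\ref{l_graph} now shows that $p,q,r$ form a triangle which is a component of $G_s$. Since $r$ is full in $X$, inequality (\ref{e_pr}) gives
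\[
x_{qr}=c_r-x_{pr}\ \ge\ c_r-t_{pr}+1=t_{qr}+\sigma_r+1 .
\]
Adding (\ref{e_pq}), we obtain
\[
|X_q|=x_{pq}+x_{qr}\ \ge\ |T_q|+\sigma_r\ \ge\ |T_q|+\sigma_q=c_q .
\]
So $q$ is full in $X$. This contradiction proves the claim.

Finally, let $a$ be a rejected applicant. If she is lower, then $s$ can prefer her only to applicants of her own type who come after her. By (A), $X$ contains none of these, and by the claim one of her subjects is full. If she is upper, take the subject given by (C). The members of $X$ with this subject are upper, and those of her type come before her by (A). Hence $s$ prefers her to none of them. So $X$ is admissible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t_alg}]
A school satisfying $(a)$ uses Apply. Any other school fixes a linear extension of its order. It holds the set obtained by scanning all applications received so far in this order, and keeping each applicant who still fits. This choice is admissible, because an applicant who is skipped has a subject filled by earlier applicants. Since the subject graph is a union of stars, the feasible sets form a laminar matroid, and the held set is its greedy basis. When an element is added to the ground set of a matroid, the new greedy basis is contained in the old one together with that element. So such a school never recalls a rejected applicant either.

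Now run deferred acceptance. While some applicant is not held by any school and has not exhausted her list, let her apply to the next school on it. At the end the held sets form a matching. The applicants who arrive at a school in this matching are exactly those who applied to it. Every school holds an admissible choice from them, so the matching is stable by Lemma~\ref{l_local}. Each acceptable pair gives rise to at most one application, which is handled in polynomial time.
\end{proof}

If all schools satisfy $(a)$ and supply their tiers and their orders within types, the algorithm takes $O(kL)$ time, where $L$ is the number of acceptable pairs. Indeed, the loop runs at most twice per call, and $p$ and $q$ are found from $O(k)$ counters. The last held applicant of a type is found by a pointer which, because of line 1, only moves towards the front of the order. For three subjects the running time is therefore linear.

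\section{NP-hardness with two tiers}\label{s_hard}

We now show that the condition on trails cannot be weakened for any graph.

\begin{thm}\label{t_hard}
Let $H$ be any fixed graph with a trail of length 4. It is NP-complete to decide whether an instance of {\sc tap} over $H$ has a stable matching. This remains true if each school's list consists of at most two ties, all capacities are at most 2, and each applicant lists at most three schools.
\end{thm}

We first isolate the routine part of the reduction, in which a rejection at one school is passed on to another. Using displaced applicants as wires is a familiar device. A recent instance is \cite{Csa26}, which also uses, as we shall, gadgets that exclude the two invalid states of a two-wire signal.

A \emph{scheme} is a collection of \emph{main} schools with pairwise disjoint sets of applicants. Each of these applicants is either \emph{permanent} or has a possibly empty set of \emph{triggers}, who are also applicants of main schools. A \emph{solution} specifies for each main school a set of arriving applicants and an admissible choice from it. Those who arrive and are not chosen are rejected. We require that all permanent applicants arrive, and that any other applicant arrives exactly when at least one of her triggers is rejected.

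\begin{lema}\label{l_wire}
Let $H$ be a connected graph with a trail of length 3. Given a scheme over $H$, one can construct in polynomial time an instance of {\sc tap} over $H$ that has a stable matching if and only if the scheme has a solution. Besides the main schools, it contains only schools with at most two ties and with capacities at most 2. Each applicant lists at most three schools.
\end{lema}
\begin{proof}
Let $e_1,e_2,e_3$ be a trail in $H$. We use two kinds of auxiliary school. In both, the upper tie consists of \emph{inputs}, who rank the school last, and the lower tie consists of \emph{outputs}, who rank it first.
\begin{itemize}\itemsep0pt
\item A \emph{relay} has all capacities equal to 1. It has one output and any number of inputs. The inputs have a common type, which shares a subject with the type of the output.
\item A \emph{splitter} has capacity 1 in the subjects of $e_2$ and capacity 2 in all others. It has one input, of type $e_2$, and two outputs, of types $e_1$ and $e_3$. The outputs form a feasible set even if the trail is a triangle.
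\end{itemize}
In each case, every admissible choice rejects all outputs if some input arrives, and admits all outputs otherwise.

We link two auxiliary schools by a new applicant who is an output of the first and an input of the second. Since $H$ is connected, a chain of relays can pass a rejection from any type to any other. With splitters we can then build a tree that passes one rejection to any number of applicants of prescribed types.

For each non-permanent main applicant $a$, create a relay with output $a$, which she ranks just above her main school. Give it one new input, of the same type as $a$, for each trigger of $a$. For each main applicant $b$ who is a trigger, create a relay with $b$ as its only input, which she ranks just below her main school. From this relay build a tree leading to all the inputs that represent $b$. Whenever the auxiliary schools make admissible choices, $a$ arrives at her main school exactly when one of her triggers is rejected by a main school.

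By Lemma~\ref{l_local}, a stable matching therefore yields a solution. Conversely, take a solution. It determines which triggers arrive at the roots of their trees. Go through the auxiliary schools, from these roots to the relays whose outputs are main applicants, and make any admissible choice at each. A rejected input has no further school, so it does not matter which inputs are rejected. The resulting arrivals at the main schools are those of the solution. The chosen sets thus form a matching, which is stable by Lemma~\ref{l_local}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t_hard}]
Stability can be checked in polynomial time, so the problem is in NP. Let $p_0,p_1,\dots,p_4$ be a trail in $H$, with edges $e_i=p_{i-1}p_i$. We cannot have both $p_0=p_3$ and $p_1=p_4$, since then $e_1=e_4$. Reversing the trail if necessary, we may assume that $p_0,\dots,p_3$ are distinct. The subject $p_4$ may equal $p_0$ or $p_1$, but not $p_2$ or $p_3$.

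Every main school will have capacity 1 in $p_2$ and $p_3$, and capacity 2 in the other subjects. Let applicants $x^1,x^2,b,d,z$ have types $e_1,e_1,e_2,e_3,e_4$ respectively. Whatever $p_4$ is,
\begin{equation}\label{e_cross}
\begin{array}{l}
\{x^1,x^2,d\} \mbox{ and } \{z,b\} \mbox{ are feasible;}\\
\{x^1,x^2,b\},\ \{z,d\} \mbox{ and } \{b,d\} \mbox{ are not.}
\end{array}
\end{equation}

We reduce from {\sc 3-sat}. For each variable $v_i$ create a main school $u_i$ with two tied permanent applicants of type $e_2$, who represent the literals $v_i$ and $\bar v_i$. This school rejects exactly one of them, and may reject either. For a clause $C_j$, let $L_j$ be the set of applicants representing its literals. Create two main schools for $C_j$, with the lists
\[
s_j:\ (x^1\ x^2\ z),(b\ d) \qquad\qquad \hat s_j:\ (\hat b\ \hat d),(\hat x^1\ \hat x^2\ \hat z).
\]
Their applicants, whose index $j$ we omit, are described in Figure~\ref{f_clause}. Note that (\ref{e_cross}) also holds with hats. We apply Lemma~\ref{l_wire} to the graph formed by the trail. It remains to show that the scheme has a solution exactly when the formula is satisfiable.

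\begin{figure}[ht]
\[
\begin{array}{cll@{\qquad\qquad}cll}
\mbox{applicant}&\mbox{type}&\mbox{triggers}&\mbox{applicant}&\mbox{type}&\mbox{triggers}\\ \hline
\\[-9pt]
x^1,x^2&e_1&\{\hat b\}&\hat x^1,\hat x^2&e_1&\{b\}\cup L_j\\[1mm]
b&e_2&\mbox{permanent}&\hat b&e_2&\{b,\hat z\}\cup L_j\\[1mm]
d&e_3&\mbox{permanent}&\hat d&e_3&\{d,\hat x^1,\hat x^2\}\\[1mm]
z&e_4&\{\hat d\}&\hat z&e_4&\{d\}\\[1mm] \hline
\end{array}
\]
\caption{The applicants for clause $C_j$ in the proof of Theorem~\ref{t_hard}}\label{f_clause}
\end{figure}

Suppose first that we have a satisfying assignment. Let each $u_i$ reject the applicant of the true literal. At $s_j$ let $z,b,d$ arrive, and admit $z$ and $b$. At $\hat s_j$ let all five applicants arrive, and admit a maximal feasible set containing $\hat b$. These choices are admissible by (\ref{e_cross}). The applicants $d$, $\hat d$ and some member of $L_j$ are rejected, whereas $\hat b$ is not. So the arrivals agree with the triggers, and we have a solution.

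Conversely, take a solution and call a literal true if its applicant is rejected. Suppose that $C_j$ has no true literal. We make two observations.
\begin{itemize}
\item \emph{If $b$ is rejected, then both $\hat b$ and $\hat d$ arrive. If in addition $d$ is admitted, then $\hat d$ is rejected.} Indeed, $\hat b,\hat x^1,\hat x^2$ arrive. If $\hat d$ did not, then $\hat b$ would be admitted and one of $\hat x^1,\hat x^2$ rejected, which triggers $\hat d$. So $\hat d$ arrives. Now let $d$ be admitted. Then $\hat z$ does not arrive, and the arrival of $\hat d$ means that one of $\hat x^1,\hat x^2$ is rejected. If $\hat d$ were admitted, the choice would be $\{\hat x^1,\hat x^2,\hat d\}$. So $\hat d$ is rejected.
\item \emph{If $d$ is rejected, then both $\hat b$ and $\hat d$ arrive. If in addition $b$ is admitted, then $\hat b$ is rejected.} Indeed, $\hat d$ and $\hat z$ arrive. If $\hat b$ did not, then $\hat d$ would be admitted and $\hat z$ rejected, which triggers $\hat b$. So $\hat b$ arrives. Now let $b$ be admitted. As no member of $L_j$ is rejected, $\hat x^1,\hat x^2$ do not arrive, and the arrival of $\hat b$ means that $\hat z$ is rejected. If $\hat b$ were admitted, the choice would be $\{\hat z,\hat b\}$. So $\hat b$ is rejected.
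\end{itemize}
At least one of $b,d$ is rejected. Hence both $\hat b$ and $\hat d$ arrive, and exactly one of them is rejected. If this is $\hat b$, then the upper applicants arriving at $s_j$ are $x^1$ and $x^2$. So $b$ is rejected and $d$ is admitted, and by the first observation $\hat d$ is rejected too. If it is $\hat d$, then the only upper applicant arriving at $s_j$ is $z$. So $d$ is rejected and $b$ is admitted, and by the second observation $\hat b$ is rejected too. Both cases are impossible, so every clause is satisfied.
\end{proof}

\section{Finer preference lists}\label{s_beyond}

With three subjects, Theorem~\ref{t_alg} covers every school that is two-tier or has applicants of at most two types. Part $(b)$ of the next theorem shows that no other preference order can be added to these if the guarantee is to hold for all capacities.

\begin{thm}\label{t_tight}
Fix a strict partial order $\succ$ on a finite set of applicants, and let $H$ be the graph formed by their types. Suppose that either
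\begin{itemize}\itemsep0pt
\item[$(a)$] the order is a chain of three applicants whose types, in this order, form a trail; or
\item[$(b)$] $H$ is a triangle and $\succ$ is not two-tier.
\end{itemize}
Then there is a school $s$ with these applicants, this order and capacities at most 2, for which the following hold. Some instance over $H$ that consists of $s$ and schools with at most two ties has no stable matching. If any number of copies of $s$ is allowed, deciding whether such an instance has a stable matching is NP-complete.
\end{thm}
\begin{proof}
There is a sandwich $a\succ b\succ d$. Choose it with three distinct types if possible. Give $s$ capacity 1 in the subjects of $b$ and capacity 2 in the others. If $b$ and $d$ alone arrive, the only admissible choice is $\{b\}$.

We again reduce from {\sc 3-sat}. For each variable take a school with unit capacities and two tied permanent applicants of the same type, and define $L_j$ as before. For each clause $C_j$ take a copy of $s$ in which $b$ and $d$ are permanent. Applicants of $s$ who are not mentioned below have no triggers, so they never arrive. We shall choose the remaining triggers so that the conditions of a solution can be met at this copy exactly when a member of $L_j$ is rejected. Lemma~\ref{l_wire} then gives NP-hardness. A single copy with $L_j=\emptyset$ gives the instance with no stable matching.

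\emph{Case 1: the types of $a,b,d$ are distinct.} They then form a trail. Let the triggers of $a$ be $d$ and the members of $L_j$. If $a$ did not arrive, then $d$ would be rejected, which triggers $a$. So $a$ arrives. Her subject of capacity 1 is shared only with $b$, to whom she is preferred. Her other subject has capacity 2 and is shared at most with $d$. Hence $a$ is admitted, and the only admissible choice is $\{a,d\}$. This agrees with the triggers exactly when a member of $L_j$ is rejected.

\emph{Case 2: no sandwich has three distinct types.} Then $H$ is a triangle. Say that $a$ and $d$ have type $FM$ and $b$ has type $FI$. Let $g$ be an applicant of type $IM$. Give $g$ the single trigger $d$, and let the triggers of $a$ be $g$ and the members of $L_j$.

Suppose that $a$ does not arrive, so that $g$ is not rejected. If $g$ does not arrive, then $d$ is rejected, which triggers $g$. If $g$ arrives and is admitted, then the choice is $\{g,d\}$, so the trigger of $g$ is not rejected. Both are contradictions, and therefore $a$ arrives.

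Without $a$, subject $F$ can be filled only by $b$ or $d$, and subject $M$ only by $d$ together with $g$. Since $a\succ b\succ d$, she must be admitted. Then $b$ and $d$ are rejected, $g$ arrives, and the choice is $\{a,g\}$. This choice is admissible, because $a$ fills $F$. It agrees with the triggers exactly when a member of $L_j$ is rejected.
\end{proof}

We can now answer the question of the introduction for lists with ties. For a triangle and $t\ge3$, the hardness below is already in \cite{CFMM}.

\begin{cor}\label{c_class}
Fix a graph $H$ and an integer $t\ge1$, and consider the instances of {\sc tap} over $H$ in which each school's list consists of at most $t$ ties. A stable matching always exists, and can be found in polynomial time, if
\begin{itemize}\itemsep0pt
\item $t=1$; or
\item $t=2$ and $H$ has no trail of length 4; or
\item $t\ge3$ and $H$ has no trail of length 3.
\end{itemize}
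In every other case it is NP-complete to decide whether a stable matching exists.
\end{cor}
\begin{proof}
For $t=1$, break all ties by one master list. Serial Dictatorship finds a matching that is stable for the resulting strict lists \cite{CFMM}, and hence for the original ones. The other positive cases follow from Theorem~\ref{t_alg}. The negative cases follow from Theorems~\ref{t_hard} and~\ref{t_tight}$(a)$.
\end{proof}

It matters that a teacher has the same tier in both her subjects. In the subject-specific variant of \cite{CFMM}, a school has a separate list for each subject, and each comparison in Definition~\ref{d_block} is made in the subject concerned. Lemma~\ref{l_local} carries over with the same proof. Case~1 above uses only that $a$ beats $b$ in one subject and that $b$ beats $d$ in another. So that variant is NP-complete with at most two ties per subject, over every graph with a trail of length 3.

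\section{Stability up to a margin}\label{s_margin}

Theorem~\ref{t_alg} also says something about the original strict model, where a stable matching may not exist and the minimum number of blocking pairs is hard to approximate \cite{CFMM}. With three subjects per school, one can control which kinds of blocking pair occur.

\begin{cor}
Suppose that each school has a strict list and positive capacity in at most three subjects. Let each school cut its list at any point. In polynomial time one can find a matching in which no pair blocks by $(i)$ or $(iii)$, and no applicant above the cut blocks by $(ii)$ or $(iv)$ by displacing only applicants below the cut.
\end{cor}
\begin{proof}
Keep only the comparisons between applicants of the same type and the comparisons across the cut. The resulting orders are two-tier, and Theorem~\ref{t_alg} applies.
\end{proof}

There is a sharp quantitative version. Let each school give each of its applicants a rational score in $[0,1]$, and fix a rational \emph{margin} $\theta\in[0,1]$. Say that the school prefers $a$ to $b$ if the score of $a$ exceeds that of $b$ by more than $\theta$, or if they have the same type and $a$ has the higher score. This is a strict partial order. We call a matching \emph{$\theta$-stable} if it is stable for these preferences.

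\begin{cor}\label{c_margin}
For a fixed graph $H$ let
\[
\theta(H)=\begin{cases}
0 & \mbox{if $H$ has no trail of length 3,}\\
1/2 & \mbox{if a longest trail of $H$ has length 3,}\\
1 & \mbox{if $H$ has a trail of length 4.}
\end{cases}
\]
If $\theta\ge\theta(H)$, then every instance over $H$ has a $\theta$-stable matching, which can be found in polynomial time. If $\theta<\theta(H)$, then deciding whether one exists is NP-complete.
\end{cor}
\begin{proof}
If $\theta(H)=0$, apply Theorem~\ref{t_alg}$(b)$. If $\theta\ge1/2$, call an applicant upper when her score exceeds $1/2$. Two scores that differ by more than $\theta$ lie on opposite sides of $1/2$, so every school is two-tier. Theorem~\ref{t_alg}$(a)$ thus covers $\theta(H)=1/2$.

If $\theta=1$, only applicants of the same type are compared. Treat the types one after another. For each type run the Gale--Shapley algorithm with ties broken arbitrarily, giving each school the smaller of its remaining capacities in the two subjects. A rejected applicant then has a full subject at that school, and is preferred to nobody who is admitted there. So the matching is stable.

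For hardness, score the two ties of a list by 1 and 0. This reproduces the list for every $\theta<1$, so Theorem~\ref{t_hard} covers $\theta(H)=1$. The scores $1,1/2,0$ reproduce a chain of three applicants for every $\theta<1/2$, so Theorem~\ref{t_tight}$(a)$ covers $\theta(H)=1/2$.
\end{proof}

\section{Conclusion}\label{s_conc}

The intractability of {\sc tap} with three subjects comes from one feature of the schools' preferences: a teacher who is ranked both above and below teachers of other types. If no school has such a teacher, a stable matching always exists and can be found efficiently, without a master list and without changing any capacity. Two tiers give this guarantee exactly when the permitted subject pairs contain no trail of four edges.

Several questions remain. The applicants in Theorem~\ref{t_hard} list up to three schools, and we do not know whether the classification changes if they list only two. A triangle with one pendant edge is the first case to decide. It would also be interesting to classify the sets of types for teachers with three or more subjects. Finally, our algorithm makes no attempt to place many teachers, and one may ask how well a largest stable matching can be approximated under the hypotheses of Theorem~\ref{t_alg}.

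\end{document}
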